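# Actual Closed-Loop Behavior of Discrete Event Systems under Cyber Attacks: A Trichotomy for Finite Static Attack Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The behavior that a supervised discrete event system can actually exhibit under cyber attacks (CA) is investigated. In the ALTER attack model, CA-controllability and CA-observability characterize the large languages of supervisors, but a large language may include strings that no attack produces. We call a closed regular specification *realizable* if, for some supervisor, it consists of exactly the strings that can occur. Static attack models with finite attack languages are classified completely, where the input consists of the plant, the specification, and any further unattacked, possibly unobservable, events. If every attack language is a singleton, the two CA conditions characterize realizability. For every other such model, realizability is undecidable, even with one supervisor. The CA conditions are sufficient exactly for the models that we call faithful. For the remaining models, realizability is undecidable even among specifications that satisfy them. For every finite nondeterministic model, it is also undecidable whether local supervisors can reproduce the actual language of a monolithic supervisor. Two decidable cases and two examples are given.

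## 1 Introduction

The basic question of supervisory control is whether a plant $G$ can be made to generate a given language $K$. For a closed language, the answer is yes exactly when $K$ is controllable [1] and observable [2], and this can be tested in polynomial time [3]. Coordination control [4] carries the theory over to modular plants by splitting a conditionally decomposable specification into local ones.

Cyber attacks have been added to this setting in several ways [5, 6, 7]. In the ALTER model of Zheng, Shu and Lin [8], an attacker replaces each observed event by a string from an attack language, and may also override some control commands. The closed loop is described by its *large language*. A supervisor with large language $K$ exists if and only if $K$ is CA-controllable and CA-observable [8]. Wang, Komenda and Lin [9] build coordination control under attacks on this theorem. An algorithm for checking CA-observability is given in [10]. The stricter requirement that all attacks yield the same language is solved in [11].

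The large language is only an upper bound, and [9] points out that some of its strings may be impossible. The reason is that its definition lets the attacker choose the whole past observation anew at each step, whereas a real attacker cannot withdraw what the supervisor has already received. Safety guarantees are unaffected by this. However, the basic question is left unanswered: is there a supervisor under which the strings that can *actually* occur are exactly those of $K$? We call such a $K$ realizable. As in [8, 9], a supervisor is a function of its observation.

We settle this question for every fixed static attack model with finite attack languages. The plant, the specification, the controllable events, and any further unattacked events, observable or not, form the input. Exactly three situations arise.

| Finite static attack model | CA conditions | Realizability |
|---|---|---|
| deterministic | necessary and sufficient | polynomial time |
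| nondeterministic, faithful | sufficient, not necessary | undecidable |
| not faithful | neither necessary nor sufficient | undecidable even when they hold |

Faithfulness says that every string can be reported so that the observation is as informative as possible at each moment. The three attack models in Section 6 of [9] fall one into each row. The table shows that, once the attacker has any choice in such a model, no checkable condition can play the role of observability.

The general proof uses unobservable controllable events. We show separately that full observation does not help when one event can be deleted or replaced.

The conclusion of [9] raises the question of when local and monolithic closed loops coincide. For actual languages and arbitrary local supervisors, we prove that this is undecidable under every finite nondeterministic attack model, even for conditionally decomposable specifications. On the positive side, we decide realizability when the controllable events are observed securely, and when all attacks are all-out attacks and at least two events are attackable.

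The closest undecidability results known to us concern two or more supervisors [12, 13, 14]. Our starting point, coloring words along the steps of a computation, is a known device, and versions of it appear in [14, 15]. It is also known that nondeterministic supervisors can generate unobservable languages [16, 17]. Our main step is a counting argument. The attacker's choices give a single deterministic supervisor a limited supply of nondeterminism. We write a specification that needs all of this supply, which forces the observations to encode the words to be colored.

Section 2 defines the actual language. Section 3 proves the classification. Section 4 treats coordination control, and Section 5 the decidable cases. Section 6 contains the examples.

## 2 Supervisory Control under Cyber Attacks

### 2.1 Discrete event systems and attack models

A plant is a finite deterministic automaton $G$ over an event set $\Sigma$, with generated language $L(G)$. The observable, controllable and uncontrollable events are $\Sigma_o$, $\Sigma_c$ and $\Sigma_{uc}$. The natural projection onto $\Sigma_o^*$ is $P$, and $\overline{L}$ is the prefix closure of $L$. A specification is a nonempty closed language $K\subseteq L(G)$, given by a finite deterministic automaton.

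An *attack model* $\mathcal A$ consists of a finite set $\Sigma_0$ of observable events and a nonempty regular attack language $A_\sigma\subseteq\Sigma_0^*$ for each $\sigma\in\Sigma_0$. These are the static attacks of [9], and all models in this paper are static. The model is *finite* if every $A_\sigma$ is finite, and *deterministic* if every $A_\sigma$ is a singleton.

An *instance under* $\mathcal A$ consists of event sets $\Sigma\supseteq\Sigma_o\supseteq\Sigma_0$ and $\Sigma\supseteq\Sigma_c\supseteq\Sigma_c^a$, a plant, and a specification. Here $\Sigma_c^a$ contains the events whose enablement the attacker can override. Events outside $\Sigma_0$ can be neither altered nor forged, and we put $A_\sigma=\{P(\sigma)\}$ for them. The possible observations of a string are
$$\Phi(\sigma_1\cdots\sigma_n)=A_{\sigma_1}\cdots A_{\sigma_n},$$
and $\Phi$ is extended to languages by union.

Let $\Sigma_u=\Sigma_{uc}\cup\Sigma_c^a$. No supervisor can prevent an event of $\Sigma_u$. We therefore take a supervisor to be a map $\mathcal S:\Sigma_o^*\to2^\Sigma$ with $\Sigma_u\subseteq\mathcal S(w)$ for all $w$. It is *finite-state* if $\mathcal S(w)$ is determined by the state that $w$ reaches in some finite deterministic automaton.

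### 2.2 Large language and actual language

The large language $L_a(\mathcal S/G)$ contains $\varepsilon$. It contains $s\sigma\in L(G)$ if and only if it contains $s$ and $\sigma\in\mathcal S(w)$ for some $w\in\Phi(s)$. Let
$$N_\sigma=\{s\in K: s\sigma\in L(G)\setminus K\}$$
be the set of strings after which $\sigma$ must be disabled. The definitions of [8, 9] can be written as follows.

- $K$ is *CA-controllable* if $N_\sigma=\emptyset$ for all $\sigma\in\Sigma_u$.
- $K$ is *CA-observable* if $s\sigma\in K$ implies $\Phi(s)\not\subseteq\Phi(N_\sigma)$.

We call these the *CA conditions*. By [9, Theorem 1], which follows [8], they hold if and only if $L_a(\mathcal S/G)=K$ for some $\mathcal S$. Up to its values outside $\Phi(K)$, the CA-supervisor of these papers is
$$\mathcal S_{CA}(w)=\Sigma_u\cup\{\sigma: w\notin\Phi(N_\sigma)\}.$$
If $K$ is CA-controllable, induction on length gives $L_a(\mathcal S_{CA}/G)\subseteq K$.

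**Definition 1.** A *run* of $s=\sigma_1\cdots\sigma_n$ is a sequence $(v_1,\dots,v_n)$ with $v_j\in A_{\sigma_j}$. Its *observation* is $v_1\cdots v_n$. A supervisor $\mathcal S$ *accepts* the run if $\sigma_j\in\mathcal S(v_1\cdots v_{j-1})$ for all $j$. It accepts the string $s$ if it accepts some run of $s$. The *actual language* is
$$L_{act}(\mathcal S/G)=\{s\in L(G):\mathcal S\text{ accepts }s\}.$$
If $L_{act}(\mathcal S/G)=K$, then $\mathcal S$ *realizes* $K$, and $K$ is *realizable*.

Every execution of the attacked system gives an accepted run. Conversely, an attacker permits an accepted run by sending $v_1,\dots,v_n$ and enabling $\Sigma_c^a$. Hence $L_{act}(\mathcal S/G)$ is the union, that is, the *least* upper bound, of the languages generated under individual attackers.

**Proposition 1.**

1. $L_{act}(\mathcal S/G)\subseteq L_a(\mathcal S/G)$, with equality if $\mathcal A$ is deterministic.
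2. A realizable language is CA-controllable.
3. If $\mathcal S$ is finite-state, a finite automaton for $L_{act}(\mathcal S/G)$ can be computed.

*Proof.* (1) The prefixes of an accepted run supply the observations required by the large language. In a deterministic model, each string has only one run.

(2) An accepted run can be extended by any event of $\Sigma_u$.

(3) Take the states of $\mathcal S$. Put a $\sigma$-transition from $x$ to $x'$ if $\sigma$ is enabled at $x$ and some string of $A_\sigma$ leads from $x$ to $x'$. Then form the product with $G$. ∎

## 3 Realizability under Cyber Attacks

### 3.1 Faithful attack models

**Definition 2.** Let $s\in\Sigma_0^*$. An observation $w\in\Phi(s)$ *reveals* $s$ if
$$(\forall t\in\Sigma_0^*)\quad w\in\Phi(t)\Rightarrow\Phi(s)\subseteq\Phi(t).\tag{1}$$
The model $\mathcal A$ is *faithful* if every $\sigma_1\cdots\sigma_n\in\Sigma_0^*$ has a run such that $v_1\cdots v_j$ reveals $\sigma_1\cdots\sigma_j$ for all $j$.

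In other words, a revealing observation rules out every string that some observation of $s$ rules out. Deterministic models are faithful.

**Theorem 1.** If $\mathcal A$ is faithful and $K$ satisfies the CA conditions, then $\mathcal S_{CA}$ realizes $K$.

*Proof.* We first extend faithfulness from $\Sigma_0$ to $\Sigma$. Unobservable events do not affect $\Phi$ and can be ignored. Cut a string at its observable events $e_1,e_2,\dots$ outside $\Sigma_0$, and choose a run as in Definition 2 for each piece. A prefix $s=s_0e_1\cdots e_js_j$ then has an observation $w=w_0e_1\cdots e_jw_j$ in which each $w_i$ reveals $s_i$. If $w\in\Phi(t)$, then $t=t_0e_1\cdots e_jt_j$ with $w_i\in\Phi(t_i)$, so $\Phi(s)\subseteq\Phi(t)$. Thus (1) holds along this run for all $t\in\Sigma^*$.

Now take such a run of a string of $K$. Let $s\sigma$ be a prefix of the string, and let $w$ be the observation after $s$. If $w\in\Phi(t)$ with $t\in N_\sigma$, then $\Phi(s)\subseteq\Phi(N_\sigma)$, contrary to CA-observability. Hence $\sigma\in\mathcal S_{CA}(w)$, and the run is accepted. Therefore
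$$K\subseteq L_{act}(\mathcal S_{CA}/G)\subseteq L_a(\mathcal S_{CA}/G)\subseteq K.\qquad∎$$

For deletions and replacements, faithfulness can be read off the attack languages.

**Proposition 2.** Suppose that $A_\sigma\subseteq\Sigma_0\cup\{\varepsilon\}$ for all $\sigma\in\Sigma_0$. Then $\mathcal A$ is faithful if and only if each $A_\sigma\ne\{\varepsilon\}$ contains an event $o_\sigma$ such that $o_\sigma\in A_{\sigma'}$ implies $A_\sigma\subseteq A_{\sigma'}$ for all $\sigma'\in\Sigma_0$.

*Proof.* (ONLY IF) Let $w$ reveal $\sigma$. If $w=\varepsilon$, then (1) with $t=\varepsilon$ gives $A_\sigma=\{\varepsilon\}$. Otherwise take $o_\sigma=w$ and apply (1) with $t=\sigma'$.

(IF) Report $\sigma$ as $o_\sigma$, or as $\varepsilon$ if $A_\sigma=\{\varepsilon\}$. Let $o_{\sigma_1}\cdots o_{\sigma_k}$ be the resulting observation of a string $s$, and suppose that it lies in $\Phi(t)$. Then $t=t_0\sigma_1't_1\cdots\sigma_k't_k$ with $\varepsilon\in\Phi(t_i)$ and $o_{\sigma_i}\in A_{\sigma_i'}$. Hence $\Phi(s)=A_{\sigma_1}\cdots A_{\sigma_k}\subseteq\Phi(t)$. The same argument applies to every prefix of $s$. ∎

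### 3.2 A coloring problem

Let $\Gamma$ be an alphabet. A *box* is a sequence $B_1\cdots B_n$ of subsets of $\Gamma$, all singletons except possibly one, which has two elements. Its *words* are the $x_1\cdots x_n$ with $x_i\in B_i$. Given two sets of boxes $\mathcal B_0$ and $\mathcal B_1$, a *coloring* is a map $\chi:\Gamma^*\to\{0,1\}$ such that every box in $\mathcal B_j$ has a word of color $j$, for $j=0,1$. It is *regular* if $\chi^{-1}(1)$ is regular.

**Lemma 1.** From a deterministic Turing machine $M$, started on a blank tape, one can compute $\Gamma$ and regular sets of boxes $\mathcal B_0,\mathcal B_1$ such that:

1. $\mathcal B_0$ contains a box of every length $n\ge0$;
2. a coloring exists if and only if $M$ does not accept;
3. a regular coloring exists if $M$ halts and rejects.

*Proof.* We may assume that $M$ never moves left of its initial cell, moves its head at each step, and keeps the number of steps modulo 3 in its state. Let $T$ be its tape alphabet, $\Box$ the blank, and $Q$ its state set. Put $\Gamma=T\cup(Q\times T)$.

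A *configuration* is a word with exactly one letter in $Q\times T$. The initial configurations are $(q_0,\Box)\Box^n$, $n\geq0$. Write $y\vdash y'$ if the configurations $y,y'$ have equal length and $y'$ follows from $y$ in one step. They then differ exactly at the old and the new head position.

Let $\hat y$ be obtained from $y$ by updating only the new head position. The word $\hat y$ has two heads, and their counters modulo 3 show which is new. So $\hat y$ determines $y$. Both $\{y,\hat y\}$ and $\{\hat y,y'\}$ are the word sets of boxes. Identifying a box with its set of words, let

- $\mathcal B_1$ consist of the initial configurations and all $\{\hat y,y'\}$ with $y\vdash y'$;
- $\mathcal B_0$ consist of the words $\Box^n$, the accepting configurations, and all $\{y,\hat y\}$ with $y\vdash y'$.

These sets are regular because a step is local, and (1) holds.

In any coloring, $\chi(y)=1$ and $y\vdash y'$ force $\chi(\hat y)=0$, and then $\chi(y')=1$. If $M$ accepts, color 1 propagates from a long enough initial configuration to an accepting one, which is impossible.

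If $M$ does not accept, let $X$ be the set of configurations reachable from the initial ones. Give color 1 to the words of $X$ and to the words $\hat y$ with $y\notin X$. Give color 0 to all other words. This is a coloring. If $M$ halts, $X$ is a finite union of languages $y\Box^*$, so the coloring is regular. ∎

Non-acceptance is $\Pi^0_1$-complete. Also, no decidable set contains all accepting machines and no rejecting machine. We use the first standard fact for arbitrary supervisors and the second for finite-state supervisors.

### 3.3 Reduction to supervisory control

The reduction takes two ingredients from the attack model. The first supplies a known finite number of observations.

**Definition 3.** A *bounded choice* is an event $c\in\Sigma_0$ together with a regular language $C\subseteq\Sigma_0^*$ such that $V=A_c\setminus\Phi(C)$ satisfies $2\le|V|<\infty$.

Every finite nondeterministic model has a bounded choice with $C=\emptyset$.

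The second ingredient is used to make the constructed specification CA-observable.

**Definition 4.** Let $E$ be a finite set of new unobservable controllable events, with a string $t_e\in\Sigma_0^*$ for each $e\in E$. Let $\mathcal S_E$ disable $e$ exactly at the observations in $\Phi(t_e)$, and disable nothing else. Let $u\in(\Sigma_0\cup E)^*$ and $t\in\Sigma_0^*$. Let $W$ be the set of observations of the runs of $u$ accepted by $\mathcal S_E$.

These data form a *prologue* if $W$ is finite and nonempty and $W\subseteq\Phi(t)$. The prologue is *deceptive* if, in addition, $\Phi(u)\not\subseteq\Phi(t)$, and $\Phi(u')\not\subseteq\Phi(t_e)$ for each prefix $u'e$ of $u$ with $e\in E$.

Every model has the *empty prologue*, with $E=\emptyset$ and $u=t=\varepsilon$. In a deceptive prologue, some observation distinguishes $u$ from $t$, but no accepted run produces it.

**Lemma 2.** A finite model that is not faithful has a deceptive prologue.

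*Proof.* Let $s$ be a string with no run as in Definition 2. Consider each of the finitely many pairs $(s',w)$ in which $s'$ is a prefix of $s$ and $w\in\Phi(s')$ does not reveal $s'$. For each pair, create an event $e$ and choose $t_e$ with $w\in\Phi(t_e)$ and $\Phi(s')\not\subseteq\Phi(t_e)$. Insert $e$ into $s$ after $s'$ and before the next event of $s$.

Every run of $s$ passes through one of these pairs. Hence $\mathcal S_E$ does not accept the enlarged string. Its shortest prefix that is not accepted has the form $ue$ with $e\in E$. Put $t=t_e$.

The set $W$ is nonempty because $u$ is accepted, and finite because the model is finite. It lies in $\Phi(t)$ because $ue$ is not accepted. The remaining conditions hold by the choice of the strings $t_e$. ∎

**Theorem 2.** Fix an attack model with a bounded choice, and a prologue. From $\Gamma,\mathcal B_0,\mathcal B_1$ as in Lemma 1, one can compute a CA-controllable instance with $\Sigma_c^a=\emptyset$ such that:

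1. $K$ is realizable if and only if a coloring exists;
2. $K$ is realized by a finite-state supervisor if a regular coloring exists;
3. $K$ is CA-observable if the prologue is deceptive.

*Proof.* *Step 1: the events.* Choose $r\ge1$ with $|V|^r\ge\max(|\Gamma|,|W|)$. Add unused letters to $\Gamma$ until $|\Gamma|=|V|^r$. This does not affect the existence of colorings or of regular colorings. Fix $\Gamma_0\subseteq\Gamma$ with $|\Gamma_0|=|W|$, and fix $x_0\in\Gamma_0$.

Declare the events of $\Sigma_0$ uncontrollable, and add:

- observable uncontrollable events $\#$ and $\diamond$;
- unobservable uncontrollable events $d$ and $g$;
- unobservable controllable events $\lambda$ and $\lambda_x$, for $x\in\Gamma$;
- unobservable controllable events called *tests*, namely those of $E$, together with $\varphi$, $\tau$, and $\tau_B$ for $\emptyset\ne B\subseteq\Gamma$.

We use the abbreviations
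$$z=(c\#\varphi)^r,\qquad \tilde z=(c\#)^r,\qquad \langle x\rangle=\lambda_x\tau_{\{x\}},\qquad \pi=u\#\langle x_0\rangle,\qquad Z=(V\#)^r.$$
Since $\#\notin\Sigma_0$, we have $|Z|=|\Gamma|$, and each string of $W\#Z^*$ factors uniquely.

*Step 2: the plant and the specification.* Let $D$ consist of the following required strings, where $n\ge0$.

- (D1) $u\#\langle x\rangle$, for $x\in\Gamma_0$.
- (D2) $\pi\,z\langle x_1\rangle\cdots z\langle x_n\rangle$, for $x_1\cdots x_n\in\Gamma^*$.
- (D3) $\pi\,z\tau_{B_1}\cdots z\tau_{B_n}\diamond\lambda$ for $B_1\cdots B_n\in\mathcal B_0$, and $\pi\,z\tau_{B_1}\cdots z\tau_{B_n}\diamond\tau$ for $B_1\cdots B_n\in\mathcal B_1$.

Let $F$ consist of the following forbidden strings.

- (F1) $t_e\,e$, for $e\in E$.
- (F2) The strings of $t\#(c\#)^*C\#\varphi$.
- (F3) $t\#\tilde z^{\,n}\lambda_x\tau_B$, for $n\ge0$ and $x\notin B$, where $x\in\Gamma_0$ if $n=0$.
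- (F4) $t\#\tilde z^{\,n}\diamond\lambda\tau$, for $n\ge0$.

Both languages are regular. Put
$$L(G)=\overline{dD\cup gF},\qquad K=L(G)\setminus gF.\tag{2}$$
Each string of $F$ contains exactly one test, at its end. Hence $K$ is closed and CA-controllable. A supervisor realizes $K$ if and only if it accepts all strings of $D$, all proper prefixes of strings of $F$, and no string of $F$.

*Step 3: a realizing supervisor gives a coloring.* Let $\mathcal S$ realize $K$. All runs of uncontrollable strings are accepted, and $W\#Z^n\subseteq\Phi(t\#\tilde z^{\,n})$. So (F1) to (F4) give, in order, the following facts.

(a) $\mathcal S$ disables each $e\in E$ on $\Phi(t_e)$. Hence every accepted run of $u$ has its observation in $W$.

(b) If an accepted run has observation $\omega\in W\#Z^*$ and continues through $z$, its new observation lies in $\omega Z$. Indeed, if one of the events $c$ is reported as a string of $\Phi(C)$, the following $\varphi$ is disabled.

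(c) If $\omega\in W\#Z^n$ and $\lambda_x,\tau_B\in\mathcal S(\omega)$, then $x\in B$. Here and below, $x\in\Gamma_0$ when $n=0$.

(d) If $\omega\in W\#Z^*$, then $\mathcal S(\omega\diamond)$ does not contain both $\lambda$ and $\tau$.

Say that $\omega\in W\#Z^*$ has *label* $x$ if $\lambda_x,\tau_{\{x\}}\in\mathcal S(\omega)$. By (c), each such observation has at most one label.

We now count labels. By (D1) and (a), every $x\in\Gamma_0$ labels some member of $W\#$. Since $|W|=|\Gamma_0|$, exactly one member has label $x_0$. Call it $\omega(\varepsilon)$. Every accepted run of $\pi$ has this observation.

Suppose inductively that every accepted run of the string (D2) for $y\in\Gamma^*$ has the same observation $\omega(y)\in W\#Z^*$. For each $x\in\Gamma$, the string (D2) for $yx$ is accepted. By (b), $x$ therefore labels some member of $\omega(y)Z$. Since $|Z|=|\Gamma|$, labeling is a bijection from $\omega(y)Z$ to $\Gamma$. Let $\omega(yx)$ be the member with label $x$. Every accepted run of the string (D2) for $yx$ has this observation, which completes the induction.

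Define $\chi(y)=1$ if $\tau\in\mathcal S(\omega(y)\diamond)$, and $\chi(y)=0$ otherwise. Take $B_1\cdots B_n\in\mathcal B_j$ and an accepted run of its string (D3). By (b) and the bijections above, its observations after $\pi$ and after the successive copies of $z$ are
$$\omega(\varepsilon),\ \omega(x_1),\ \dots,\ \omega(x_1\cdots x_n)$$
for some word $y=x_1\cdots x_n$. Both $\lambda_{x_i}$ and $\tau_{B_i}$ are enabled at $\omega(x_1\cdots x_i)$. By (c), $y$ is a word of the box.

If $j=1$, the run shows that $\tau$ is enabled at $\omega(y)\diamond$, so $\chi(y)=1$. If $j=0$, then $\lambda$ is enabled there, so $\chi(y)=0$ by (d). Thus $\chi$ is a coloring.

*Step 4: a coloring gives a realizing supervisor.* Let $\chi$ be a coloring. Fix bijections $\ell_0:W\to\Gamma_0$ and $\ell:Z\to\Gamma$. Let $\mathcal S$ enable exactly the following controllable events, where $w\in W$ and $z_i\in Z$:

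- $e\in E$, at observations outside $\Phi(t_e)$;
- $\varphi$, at observations that end in $\#v\#$ with $v\in V$;
- $\lambda_x$ and all $\tau_B$ with $x\in B$, at $w\#$ if $\ell_0(w)=x$, and at $w\#z_1\cdots z_n$ if $n\ge1$ and $\ell(z_n)=x$;
- $\lambda$ or $\tau$, at $w\#z_1\cdots z_n\diamond$, according as $\chi(\ell(z_1)\cdots\ell(z_n))$ is 0 or 1.

These four rules exclude (F1) to (F4), respectively.

The strings (D1) and (D2) are accepted along the observations with the required labels. A string (D3) for a box in $\mathcal B_j$ is accepted along an observation that spells a word of color $j$ in the box.

A proper prefix of a string of $F$ either consists of uncontrollable events, or has the form $t\#\tilde z^{\,n}\lambda_x$ or $t\#\tilde z^{\,n}\diamond\lambda$. The last two kinds are accepted because $W\#Z^n\subseteq\Phi(t\#\tilde z^{\,n})$, every label occurs, and color 0 occurs at every length by Lemma 1(1).

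Thus $\mathcal S$ realizes $K$. If $\chi$ is regular, each event is enabled on a regular set of observations, so $\mathcal S$ is finite-state.

*Step 5: CA-observability.* Let the prologue be deceptive, and let $s\sigma\in K$. If $\sigma$ is not a test, then $N_\sigma=\emptyset$. If $\sigma=e\in E$, then $s=du'$ for a prefix $u'e$ of $u$, and $N_e=\{gt_e\}$. So $\Phi(s)\not\subseteq\Phi(N_e)$.

For any other test, $s$ begins with $du\#$, while every string of $N_\sigma$ begins with $gt\#$. Some observation of $s$ has its part before the first $\#$ in $\Phi(u)\setminus\Phi(t)$. This observation is not in $\Phi(N_\sigma)$. ∎

### 3.4 Classification of finite attack models

**Theorem 3.** Let $\mathcal A$ be a finite static attack model, and consider all instances under $\mathcal A$.

1. If $\mathcal A$ is deterministic, the CA conditions are necessary and sufficient for realizability. They can be checked in polynomial time.
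2. If $\mathcal A$ is nondeterministic and faithful, the CA conditions are sufficient but not necessary. Realizability is $\Pi^0_1$-complete.
3. If $\mathcal A$ is not faithful, the CA conditions are neither sufficient nor necessary. Realizability is $\Pi^0_1$-complete, even on instances that satisfy them.

In cases 2 and 3, realizability by a finite-state supervisor is undecidable on the same classes of instances.

*Proof.* In case 1, the equivalence follows from Proposition 1(1) and [9, Theorem 1]. CA-observability now says that $\Phi(\{s:s\sigma\in K\})\cap\Phi(N_\sigma)=\emptyset$ for each $\sigma$. Both languages have nondeterministic automata of polynomial size, so this is a polynomial test. CA-controllability is ordinary controllability with respect to $\Sigma_u$.

In cases 2 and 3, some $A_c$ has at least two elements. Take new unobservable controllable events $\alpha,\beta$, and let
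$$L(G)=\overline{\{c\#\alpha\beta,\ c\#\beta\}},\qquad K=L(G)\setminus\{c\#\alpha\beta\}.$$
A supervisor realizes $K$ by enabling $\alpha$ but not $\beta$ at one observation of $c\#$, and $\beta$ but not $\alpha$ at the others. However, $\Phi(c\#)=\Phi(N_\beta)$. So the CA conditions are not necessary. Their sufficiency in case 2 is Theorem 1.

For the lower bounds, combine Lemma 1 with Theorem 2. Use the empty prologue in case 2, and the prologue of Lemma 2 in case 3. The resulting $K$ is realizable exactly when $M$ does not accept, and is realized by a finite-state supervisor when $M$ rejects. This proves $\Pi^0_1$-hardness and the finite-state claim. In case 3, any accepting machine also shows that the CA conditions are not sufficient.

For the upper bound, note that acceptance of a given string depends on finitely many values of $\mathcal S$, since the model is finite. For each $n$, we can therefore decide whether some supervisor has an actual language that agrees with $K$ on strings of length at most $n$. By König's lemma, $K$ is realizable if and only if this holds for all $n$. ∎

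Many infinite models are covered as well.

**Corollary 1.** Let $\mathcal A$ be nondeterministic, with $\sigma\in A_\sigma$ and $\varepsilon\notin A_\sigma$ for all $\sigma\in\Sigma_0$. Then realizability is undecidable, for arbitrary and for finite-state supervisors.

*Proof.* Choose $c$ and $v\in A_c\setminus\{c\}$. Let $C$ be the set of strings over $\Sigma_0$ that are longer than $v$. The assumptions give $\Phi(C)=C$. So $A_c\setminus\Phi(C)$ is finite and contains $c$ and $v$. Apply Lemma 1 and Theorem 2 with the empty prologue. ∎

### 3.5 Fully observed plants

A single event that can be deleted or replaced causes undecidability even without unobservable events.

**Theorem 4.** Let $A_a=\{a,v\}$, where the string $v$ does not contain $a$ and may be empty. Let $A_\sigma=\{\sigma\}$ for all other events. Then realizability is undecidable, for arbitrary and for finite-state supervisors, on instances with
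$$\Sigma=\Sigma_o=\Sigma_0\cup\{b,\#,\diamond\},\qquad\Sigma_c=\{a,b,\diamond\},\qquad\Sigma_c^a=\emptyset,$$
where $b,\#,\diamond$ are new events. For deletion, four events in total suffice.

*Proof.* Take $\Gamma=\{1,\dots,m\}$, $\mathcal B_0$ and $\mathcal B_1$ from Lemma 1. Encode a possibly empty set $B\subseteq\Gamma$ as $[B]=\alpha_1\#\cdots\alpha_m\#$, where $\alpha_x=a$ if $x\in B$ and $\alpha_x=v$ otherwise. Encode a sequence $\mathbf B$ of sets by concatenation, and regard a word as a sequence of singletons. The observations of $[\mathbf B]$ are the codes $[\mathbf B']$ with $\mathbf B'\subseteq\mathbf B$ in every coordinate.

Let $Y_0$ be the set of codes with an empty coordinate, $Y_1$ the set of codes of words, and $Y_2$ the set of codes of boxes with two words. Put
$$D=v\#\big([\mathcal B_0]\diamond vba\ \cup\ [\mathcal B_1]\diamond vbvb\big),$$
$$F=v\#\big(Y_0\diamond\ \cup\ Y_1\diamond a\ \cup\ Y_2\diamond ab\big)\ \cup\ a\#Y_1\diamond vbab.$$
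Let $L(G)=\overline{D\cup F}$ and $K=L(G)\setminus F$. No string of $F$ has a proper extension in $L(G)$, so $K$ is closed. We show that $K$ is realizable if and only if a coloring exists.

(ONLY IF) Let $\mathcal S$ realize $K$. The events of $v$ are uncontrollable, which gives the following fact.

(∗) If $w$ is the observation of an accepted run, then the unaltered run of the string $w$ is accepted.

Put $\chi(y)=1$ if $b\in\mathcal S(v\#[y]\diamond vbv)$, and $\chi(y)=0$ otherwise. Take $\mathbf B\in\mathcal B_j$ and an accepted run of its string in $D$. Its observation up to $\diamond$ is $v\#[\mathbf B']\diamond$ with $\mathbf B'\subseteq\mathbf B$. By (∗), $[\mathbf B']\notin Y_0$.

Suppose that $[\mathbf B']\in Y_2$. Then $\mathbf B'=\mathbf B$ and $b\in\mathcal S(v\#[\mathbf B]\diamond v)$. The string $v\#[\mathbf B]\diamond a$ belongs to $K$, so it has an accepted run. Before the last event, this run has an observation $v\#[\mathbf B'']\diamond$. By (∗), $[\mathbf B'']\notin Y_0\cup Y_1$, so $\mathbf B''=\mathbf B$. But then the forbidden string $v\#[\mathbf B]\diamond ab$ is accepted, with only its last $a$ altered to $v$.

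Therefore $\mathbf B'$ is a word $y$ of the box. If $j=1$, the run shows that $\chi(y)=1$. If $j=0$, it shows that $a\in\mathcal S(v\#[y]\diamond vb)$. Also $a\in\mathcal S(\varepsilon)$, because $a\in K$. If $\chi(y)$ were 1, the forbidden string $a\#[y]\diamond vbab$ would be accepted, with its first and last $a$ altered to $v$. So $\chi(y)=0$, and $\chi$ is a coloring.

(IF) Let $\chi$ be a coloring. Until $\diamond$ is observed, enable $a$, disable $b$, and enable $\diamond$ except at the observations in $v\#Y_0$. Afterwards disable $\diamond$, and enable

- $a$ exactly at $v\#Y_2\diamond$, at $a\#Y_1\diamond vb$, and at $v\#[y]\diamond vb$ with $\chi(y)=0$;
- $b$ exactly at $\{v,a\}\#Y_1\diamond v$, and at $v\#[y]\diamond vbv$ with $\chi(y)=1$.

Whenever $a$ is enabled at $w$, the event $b$ is disabled at both $wa$ and $wv$. So no accepted string contains $ab$. The other forbidden strings are excluded because $\Phi(Y_0)\subseteq Y_0$ and $\Phi(Y_1)\subseteq Y_0\cup Y_1$.

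Proper prefixes of forbidden strings are accepted along their unaltered runs. The string of $D$ for $\mathbf B\in\mathcal B_j$ is accepted when $[\mathbf B]$ is reported as $[y]$, for a word $y$ of color $j$ in $\mathbf B$. So this supervisor realizes $K$, and it is finite-state if $\chi$ is regular. Lemma 1 completes the proof. ∎

## 4 Coordination Control and Monolithic Control

Let $G=G_1\|G_2$, with local event sets $\Sigma_i$ and projections $P_i$. As in [9], the coordinator events are included in both local event sets, the channels of the two sites are attacked independently, and a shared event must be enabled at both sites. A string $s\in L(G)$ can then occur exactly when each $\mathcal S_i$ accepts $P_i(s)$. This gives the counterpart of [9, Theorem 2]:
$$L_{act}\big((\mathcal S_1\wedge\mathcal S_2)/G\big)=L_{act}(\mathcal S_1/G_1)\,\|\,L_{act}(\mathcal S_2/G_2).\tag{3}$$

Recall that $K$ is *conditionally decomposable* if $K=P_1(K)\|P_2(K)$. For such a $K$, supervisors that realize $P_1(K)$ and $P_2(K)$ jointly realize $K$, by (3). In particular, if both local attack models are faithful and both $P_i(K)$ satisfy the CA conditions, Theorem 1 shows that the local CA-supervisors of [9] realize $K$.

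In general, even an ideal monolithic solution does not make the existence of local solutions decidable.

**Theorem 5.** Let $\mathcal A$ be finite and nondeterministic. It is undecidable whether there are local supervisors with $L_{act}((\mathcal S_1\wedge\mathcal S_2)/G)=K$, even on instances in which

1. only site 1 is attacked, according to $\mathcal A$;
2. $K$ is conditionally decomposable;
3. the monolithic CA-supervisor generates exactly $K$ under every attacker.

If $\mathcal A$ is not faithful, one may also require that $P_1(K)$ and $P_2(K)$ satisfy the CA conditions. The same statements hold for finite-state local supervisors.

*Proof.* Let $G_1$ and $K_1$ be given by (2), using a deceptive prologue if $\mathcal A$ is not faithful. Let $h$ be a new observable uncontrollable event, and put
$$\Sigma_2=\{h,d,g\},\qquad L(G_2)=\overline{\{hd,\ g\}},\qquad K=K_1\|L(G_2).$$
Then $L(G)=\overline{hdD\cup gF}$ and $K=L(G)\setminus gF$. Moreover, $P_1(K)=K_1$ and $P_2(K)=L(G_2)$. So $K$ is conditionally decomposable, and $P_2(K)$ satisfies the CA conditions trivially.

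In the global instance, $N_\sigma$ is empty unless $\sigma$ is a test, and no observation in $\Phi(N_\sigma)$ contains $h$. Every test in a string of $K$ comes after $h$. Hence the monolithic CA-supervisor accepts every run of every string of $K$, and no run of a string of $gF$. As there are no actuator attacks, condition 3 holds.

All events of site 2 are uncontrollable. By (3), the joint actual language is $L_{act}(\mathcal S_1/G_1)\|L(G_2)$. Its projection under $P_1$ is $L_{act}(\mathcal S_1/G_1)$. It therefore equals $K$ if and only if $\mathcal S_1$ realizes $K_1$. The result follows from Lemma 1 and Theorem 2. ∎

## 5 Design of Supervisors in Two Decidable Cases

The following results can be applied to a monolithic plant or, through (3), to each site.

### 5.1 Securely observed controllable events

**Theorem 6.** Let $\mathcal A$ be any attack model. Suppose that every event of $\Sigma\setminus\Sigma_u$ is observable and lies outside $\Sigma_0$. Then $K$ is realizable if and only if $\mathcal S_{CA}$ realizes $K$. This condition is decidable.

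*Proof.* An event outside $\Sigma_u$ appears in the observation exactly when it occurs. So $\mathcal S$ accepts a run if and only if $\sigma\in\mathcal S(w)$ for every prefix $w\sigma$ of its observation with $\sigma\notin\Sigma_u$. In particular, acceptance depends only on the observation.

Let $\mathcal S$ realize $K$, and let $w\sigma$ be such a prefix for a run accepted by $\mathcal S$. If $w\in\Phi(t)$ with $t\in N_\sigma$, then $\mathcal S$ also accepts the illegal string $t\sigma$. Hence $\sigma\in\mathcal S_{CA}(w)$. It follows that $K\subseteq L_{act}(\mathcal S_{CA}/G)$.

The reverse inclusion holds because $K$ is CA-controllable, by Proposition 1(2). Decidability follows from Proposition 1(3), since $\mathcal S_{CA}$ is finite-state. ∎

### 5.2 All-out attacks

Let $\Sigma_o^a\subseteq\Sigma_0$ be the set of attackable events. Suppose that $A_\sigma=\Sigma_0^*$ for $\sigma\in\Sigma_o^a$, and that no other event is altered. For $\Sigma_0=\Sigma_o$, this is the all-out attack of [9].

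For $s\in K$, let $\mathcal S_s(w)$ consist of $\Sigma_u$ and of every $\sigma$ for which there is a string $s'\sigma\in K$ with $P(s')=w$ such that

- $s'$ contains no attackable event, or
- $s'\sigma$ is a prefix of $s$.

**Theorem 7.** Suppose that the attacks have this form and that $|\Sigma_o^a|\ge2$. Then $K$ is realizable if and only if $L_{act}(\mathcal S_s/G)\subseteq K$ for all $s\in K$. This condition is decidable.

*Proof.* Both directions use one way of transferring runs. Replace each occurrence of an attackable letter in an observation $w$ by some string of $\Sigma_0^*$, and let $f(w')$ be the resulting image of a prefix $w'$ of $w$. This turns every run with observation $w$ into a run of the same string. If $\mathcal S'(w')\subseteq\mathcal S(f(w'))$ for all prefixes $w'$, it turns runs accepted by $\mathcal S'$ into runs accepted by $\mathcal S$.

(ONLY IF) Let $\mathcal S$ realize $K$, and let $s\in K$. Take an accepted run of $s$, and let $v_1,\dots,v_k$ be its reports of the attackable events. In any observation, let $f$ replace the $i$th attackable letter by $v_i$ for $i\le k$, and leave later letters unchanged.

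We claim that $\mathcal S_s(w)\subseteq\mathcal S(f(w))$ for all $w$. For the first kind of $s'\sigma$, the only observation of $s'$ is $w=f(w)$, so $\mathcal S$ must enable $\sigma$ there. For the second kind, $f(w)$ is the observation of the chosen run after $s'$. This proves the claim, and so $L_{act}(\mathcal S_s/G)\subseteq L_{act}(\mathcal S/G)=K$.

(IF) List the strings of $K$ that contain an attackable event as $s_1,s_2,\dots$. Let $a_i$ be the first attackable event of $s_i$. Fix distinct $\alpha,\beta\in\Sigma_o^a$. For $y$ without attackable letters and arbitrary $w$, put
$$\mathcal S(y)=\mathcal S_\varepsilon(y),\qquad\mathcal S(y\,\alpha^i\beta\,w)=\mathcal S_{s_i}(y\,a_i\,w).$$
At all other observations, enable only $\Sigma_u$.

Strings of $K$ without attackable events are accepted. The string $s_i$ is accepted when its first attackable event is reported as $\alpha^i\beta$ and nothing else is altered.

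Conversely, consider an accepted run of a string of $L(G)$. If its observation has the form $y\alpha^i\beta w$, replace the first displayed $\alpha$ by $a_i$ and erase the rest of $\alpha^i\beta$. This gives a run accepted by $\mathcal S_{s_i}$. Otherwise the run is already accepted by $\mathcal S_\varepsilon$. In both cases the string lies in $K$.

For decidability, encode $s$ as $\gamma_0o_1\gamma_1\cdots o_n\gamma_n$. Here $P(s)=o_1\cdots o_n$, and $\gamma_j$ is the set of events of $s$ that are preceded by exactly $j$ observable events. A finite transducer computes this code, so the codes of $K$ form a regular language. The supervisor $\mathcal S_\varepsilon$ is finite-state, and $\mathcal S_s$ is obtained from it by adding $\gamma_j$ at the observation $o_1\cdots o_j$.

A nondeterministic finite automaton reading the code can guess a string of $L(G)\setminus K$ and a run of it, one observed letter at a time. It stores the states of the automata for $G$, $K$ and $\mathcal S_\varepsilon$, the current $\gamma_j$, and whether a report is in progress. It checks enablement against $\mathcal S_\varepsilon$ and $\gamma_j$ while the observation is a prefix of $P(s)$, and against $\mathcal S_\varepsilon$ alone afterwards. It thus accepts the code of $s$ exactly when $L_{act}(\mathcal S_s/G)\not\subseteq K$. The condition is the disjointness of two computable regular languages. ∎

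The supervisor constructed here need not be finite-state. Theorem 7 also shows that the finiteness assumption in Theorem 3 cannot simply be dropped.

## 6 Illustrative Examples

### 6.1 A CA-observable specification that is not realizable

Let $\alpha,\beta,\gamma$ be uncontrollable and $b,e$ controllable. All events are observable, and there are no actuator attacks. The only altered events are $\gamma$ and $\beta$, with
$$A_\gamma=\{\gamma,\alpha\},\qquad A_\beta=\{\beta,\gamma\}.$$
Take
$$L(G)=\overline{\{\gamma be,\ \alpha b,\ \beta be\}},\qquad K=\overline{\{\gamma be,\ \alpha,\ \beta b\}}.$$
Then $\Phi(N_b)=\{\alpha\}$ and $\Phi(N_e)=\{\beta b,\gamma b\}$, and the CA conditions hold. The string $\gamma be$ enters the large language of $\mathcal S_{CA}$ because $b$ is enabled at the observation $\gamma$, while $e$ is enabled at the observation $\alpha b$. These two observations cannot belong to one execution.

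In fact, no safe supervisor allows $\gamma be$. A safe supervisor disables $b$ at $\alpha$, so it would have to enable $b$ at $\gamma$ and $e$ at $\gamma b$. The attacker could then produce the illegal string $\beta be$ by reporting $\beta$ as $\gamma$. Theorem 6 applies to this instance and detects the failure.

### 6.2 The attack models of Wang, Komenda and Lin

Section 6 of [9] uses three static attack models.

*Case 1.* The stealthy attack has $A_a=\{c\}$ and alters no other event. It is deterministic, so large and actual languages agree.

*Case 2.* The non-stealthy attack has $A_a=\{c\}$, $A_b=\{b,c\}$ and $A_f=\{f,c\}$. It is nondeterministic. It is faithful by Proposition 2, with $o_a=c$ and $o_\sigma=\sigma$ for the other events.

*Case 3.* The attack on the vehicles has $A_{b23}=\{b23,b12\}$, $A_{a23}=\{a23,b23\}$ and $A_{b12}=\{b12\}$. Each element of $A_{b23}$ belongs to another attack language that does not contain $A_{b23}$. By Proposition 2, this model is not faithful.

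So each case of Theorem 3 occurs among these models. The theorem concerns all plants under a given model, and does not contradict the calculations made in [9] for particular plants.

## 7 Conclusion

For finite static attack models, we have determined when realizability is decidable and when the CA conditions guarantee it. It is decidable exactly for deterministic models, and the guarantee holds exactly for faithful models. For every finite nondeterministic model, it is also undecidable whether coordination control can reproduce the actual language of a monolithic supervisor.

Two questions remain open. Corollary 1 and Theorem 7 show that both decidability and undecidability occur for infinite attack languages, but we have not classified all such models. We also have no algorithm for checking faithfulness beyond the deletion and replacement attacks of Proposition 2.
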